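\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\ra{\rangle}
\def\la{\langle}
\def\epsilon{\varepsilon}
\def\h{\hfill\square}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\cone{{\rm cone}}
\def\qi{{\rm qi}}
\def\qri{{\rm qri}}
\def\inte{{\rm int}}
\def\aff{{\rm aff}}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Converses to the Convex Separation Theorem in Arbitrary Banach Spaces}\\[2ex]
\end{center}
\begin{center}
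Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} We characterize the closed convex subsets of an arbitrary real Banach space that can be separated by a closed hyperplane from every disjoint closed convex set. A generalized polyhedral convex set has this property if and only if it is a polyhedral convex set or a polytope. We also prove, with no separability assumption, that a Banach space is finite-dimensional if and only if any two disjoint closed convex sets in it can be separated, and reflexive if and only if this holds for bounded sets. The key fact is that every infinite-dimensional Banach space contains a closed convex set with empty interior and nonempty quasi-interior. This is proved in ZFC, although its symmetric version is equivalent to the separable quotient problem. Finally, the converse to Eidelheit's theorem obtained by Ernst and Th\'era in Hilbert spaces is shown to hold in all reflexive spaces and to fail in all other weakly compactly generated spaces.}

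\section{Introduction}

Two disjoint closed convex subsets of $\R^n$ can always be separated by a hyperplane. In a Banach space, the classical theorems require one of the sets to have an interior point (Eidelheit's theorem) or to be weakly compact. The necessity of such hypotheses has been studied for a long time. Tukey~\cite{tukey} found two disjoint closed convex sets in a Hilbert space that cannot be separated, and Klee~\cite{klee} found a bounded pair of this kind in every separable nonreflexive Banach space. Among separable Banach spaces, the unrestricted separation and support theorems characterize finite dimension; see~\cite{bfv} and~\cite[Chapter~8]{bv} for results of this type.

Such examples do not pass from a subspace to the whole space, because two subsets of a proper closed subspace lie in a common closed hyperplane. They do lift from quotients, and the constructions known to us all need an infinite-dimensional separable quotient. This approach cannot cover all spaces: it was recently shown to be consistent with ZFC that some infinite-dimensional Banach space has no such quotient~\cite{openai,argyros}.

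A finer question is which individual sets can be separated from all others. Ng and Song~\cite{ng-song} proved a separation theorem for polyhedral convex sets (PCS) that needs neither interior points nor compactness. Luan, Nam, Thieu, and Yen~\cite{lnty} asked which results on PCS remain true for generalized polyhedral convex sets (GPCS). They showed that the Ng--Song theorem does not, by exhibiting a line and a nonclosed affine set in $\ell_2$, and two closed affine sets in a suitable space, that are disjoint and cannot be separated~\cite[Example~2.8 and Remark~2.9]{lnty}. These examples leave open which sets, and which spaces, behave in this way. The closest answer we know is due to Ernst and Th\'era~\cite{et}: an unbounded closed convex subset of a {\em Hilbert} space can be separated from every disjoint closed convex set if and only if it has finite codimension and nonempty relative interior.

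Our first goal is to remove separability altogether. We prove that every infinite-dimensional Banach space contains a closed convex set with empty interior and nonempty quasi-interior (Theorem~\ref{existence}). This can be read as a positive solution of a one-sided version of the separable quotient problem (Remark~\ref{sqp}). It follows that the separation theorem characterizes finite dimension, and its bounded version characterizes reflexivity, among all Banach spaces (Theorem~\ref{spaces}).

Our second goal is to describe the sets that can be separated from every disjoint closed convex set. Theorem~\ref{criterion} gives a necessary and sufficient condition valid in any Banach space. It takes an explicit form for centrally symmetric sets and for GPCS (Corollaries~\ref{symmetric} and~\ref{gpcs}). In particular, the failure observed in~\cite{lnty} occurs for every unbounded GPCS that is not a PCS, in every Banach space, and with a closed second set. We also show that the Ernst--Th\'era theorem holds in a weakly compactly generated space exactly when the space is reflexive (Theorems~\ref{reflexive} and~\ref{nonreflexive}). Thus spaces such as $c_0$ and $\ell_1$ contain sets that can always be separated although they have neither relative interior points nor weak compactness.

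Section~\ref{Sect_2} introduces thin cones, our main tool, and proves that they always exist. Section~\ref{Sect_3} contains the general criterion and its consequences. Weakly compactly generated spaces are treated in Section~\ref{Sect_4}.

\section{Thin Cones in Infinite-Dimensional Banach Spaces}\label{Sect_2}

Throughout, $X$ is a real Banach space with closed unit ball $\B$ and dual $X^*$. For a nonempty set $\Omega\subset X$ we write $\cone(\Omega):=\{tx\mid t\geq0,\ x\in\Omega\}$ and $\sigma_\Omega(x^*):=\sup_{x\in\Omega}\la x^*,x\ra$. The {\em quasi-interior} of a convex set $\Omega$ is
$$\qi(\Omega):=\{x\in\Omega\mid \cone(\Omega-x)\mbox{ is dense in }X\}.$$
It consists of the points of $\Omega$ at which there is no closed supporting hyperplane, and it is contained in the quasi-relative interior $\qri(\Omega)$.

Nonempty convex sets $\Omega_1,\Omega_2$ {\em can be separated} if there is a nonzero $x^*\in X^*$ such that $\la x^*,a\ra\leq\la x^*,b\ra$ for all $a\in\Omega_1$ and $b\in\Omega_2$. Both sets are allowed to lie in the separating hyperplane. By the Hahn--Banach theorem, the sets cannot be separated if and only if $\cone(\Omega_1-\Omega_2)$ is dense in $X$.

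\begin{Definition}
Let $h_n\in X^*$ and $\delta_n>0$ satisfy $\|h_n\|=1$ and $\delta_n\to0$. Put
$$p(x):=\sup_n\frac{\max\{\la h_n,x\ra,0\}}{\delta_n},\qquad D(h_n,\delta_n):=\{x\in X\mid p(x)<\infty\}.$$
\begin{enumerate}
\item If $D(h_n,\delta_n)$ is dense in $X$, it is called a {\bf\em thin cone} with {\bf\em gauge} $p$.
\item A subset of $X$ is {\bf\em thin} if it is contained in a thin cone.
\end{enumerate}
\end{Definition}

The function $p$ is sublinear and lower semicontinuous, so $D(h_n,\delta_n)$ is a convex cone. This cone can only grow if we pass to a subsequence of $(h_n,\delta_n)$ or replace $(\delta_n)$ by a larger null sequence.

\begin{Lemma}\label{basic}
Let $D=D(h_n,\delta_n)$ be a thin cone with gauge $p$.
\begin{enumerate}
\item The sequence $(h_n)$ is weak$^*$ null, and $\inte(D)=\emptyset$. The bounded closed convex set
\begin{equation}\label{C}
C:=\{x\in\B\mid p(x)\leq1\}
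\end{equation}
satisfies $\cone(C)=D$. Hence $0\in\qi(C)$ and $\inte(C)=\emptyset$.
\item For every nonempty compact set $Z\subset X$, the set $D+Z$ is thin.
\item If $\Omega_1,\Omega_2$ are nonempty closed convex sets with $\Omega_1-\Omega_2\subset D$, then there is a thin cone whose gauge $p'$ satisfies
$$p'(a-b)\leq1+\|a\|+\|b\|\ \mbox{ for all }a\in\Omega_1,\ b\in\Omega_2.$$
\end{enumerate}
\end{Lemma}
{\bf Proof.} (a) The function $x\mapsto\limsup_n\la h_n,x\ra$ is Lipschitz and nonpositive on $D$, hence nonpositive on $X$. Applying this to $x$ and $-x$ gives $\la h_n,x\ra\to0$. A dense convex set with an interior point is the whole space. But $D=X$ would make the unbounded sequence $(h_n/\delta_n)$ pointwise bounded, contrary to the uniform boundedness principle. So $\inte(D)=\emptyset$. The assertions about $C$ follow from the homogeneity of $p$.

(b) A bounded weak$^*$ null sequence tends to zero uniformly on $Z$. Therefore $\delta_n':=\delta_n+\max_{z\in Z}|\la h_n,z\ra|\to0$, and $D(h_n,\delta_n')$ is a thin cone containing $D$ and $Z$.

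(c) The function $(a,b)\mapsto p(a-b)$ is finite and lower semicontinuous on the complete metric space $\Omega_1\times\Omega_2$. By Baire's theorem there are a point $(a_0,b_0)$ of this space, $r\in(0,1]$, and $m\geq1$ such that $p(a-b)\leq m$ for all $(a,b)\in\Omega_1\times\Omega_2$ with $\|a-a_0\|+\|b-b_0\|\leq r$. Put $\kappa:=(1+\|a_0\|+\|b_0\|)/r$. For arbitrary $(a,b)\in\Omega_1\times\Omega_2$, the number $t:=[\kappa(1+\|a\|+\|b\|)]^{-1}\in(0,1]$ satisfies $t(\|a-a_0\|+\|b-b_0\|)\leq r$. Thus
$$(1-t)\la h_n,a_0-b_0\ra+t\la h_n,a-b\ra\leq m\delta_n.$$
It follows that $\la h_n,a-b\ra\leq\delta_n'(1+\|a\|+\|b\|)$, where $\delta'_n:=\kappa(m\delta_n+|\la h_n,a_0-b_0\ra|)$. Since $\delta_n\leq\delta_n'\to0$, the cone $D(h_n,\delta_n')$ is as required. $\h$

\medskip
The next lemma explains why thin cones appear in separation problems. Its proof is a version of the usual argument for the convex extremal principle; compare~\cite[Theorem~2.5]{mn}.

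\begin{Lemma}\label{difference}
Let $\Omega_1,\Omega_2$ be nonempty closed convex sets that cannot be separated. If $0\notin\inte(\Omega_1-\Omega_2)$, then $\Omega_1-\Omega_2$ is thin.
\end{Lemma}
{\bf Proof.} Choose $\rho>0$ such that both sets meet $\rho\B$, and put $E_n:=(\Omega_1\cap n\rho\B)-(\Omega_2\cap n\rho\B)$. Suppose that $r\B\subset\overline{E_n}$ for some $r>0$. Then $r\B\subset E_n+\frac r2\B$, so by iteration every $x\in\frac r2\B$ has the form $\sum_{j\geq1}2^{-j}e_j$ with $e_j\in E_n$. Bounded closed convex sets are stable under countable convex combinations, and hence $x\in E_n$. This contradicts $0\notin\inte(\Omega_1-\Omega_2)$.

Consequently there is $x_n\notin\overline{E_n}$ with $\|x_n\|\leq1/n$. Separating it from $\overline{E_n}$ gives $h_n\in X^*$ with $\|h_n\|=1$ and $\sigma_{E_n}(h_n)\leq1/n$. Each point of $\Omega_1-\Omega_2$ belongs to $E_n$ for all large $n$. So $D(h_n,1/n)$ contains the dense set $\cone(\Omega_1-\Omega_2)$. $\h$

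\medskip
To construct thin cones we use sequences $(g_n)$ in $X^*$ with the following property:
\begin{equation}\label{plus}
g_n\stackrel{w^*}{\longrightarrow}0,\ \mbox{ and }\ \la x^{**},g_n\ra\geq1\ \mbox{ for all $n$, for some $x^{**}\in X^{**}$ with }\|x^{**}\|\leq1.
\end{equation}
Any weak$^*$ null sequence that is not weakly null yields such a sequence, after passing to a subsequence and multiplying by a constant. The operator $x\mapsto(\la g_n,x\ra)$ from $X$ to $c_0$ need not be onto, but its range dominates every element of $c_0$.

\begin{Lemma}\label{domination}
Let $(g_n)$ satisfy~\eqref{plus}. For every $\xi=(\xi_n)\in c_0$ there is $z\in X$ such that $\|z\|\leq2\|\xi\|_\infty$ and $\la g_n,z\ra\geq\xi_n$ for all $n$.
\end{Lemma}
{\bf Proof.} Define the bounded operator $T\colon X\to c_0$ by $Tx:=(\la g_n,x\ra)$. Let $E:=T(\B)-c_0^+$, where $c_0^+$ is the cone of nonnegative sequences. We claim that $\overline E$ contains the unit ball of $c_0$. Otherwise there is $\lambda\in\ell_1$ with $\sigma_E(\lambda)<\|\lambda\|_1$. The finiteness of $\sigma_E(\lambda)$ forces $\lambda\geq0$, and then~\eqref{plus} gives the contradiction
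$$\sigma_E(\lambda)=\Big\|\sum_n\lambda_ng_n\Big\|\geq\sum_n\lambda_n\la x^{**},g_n\ra\geq\|\lambda\|_1.$$

Put $\xi^0:=\xi$. By the claim, we can successively choose $z_j\in X$ and $\xi^{j+1}\in c_0$ with
$$\|z_j\|\leq\|\xi^j\|_\infty,\qquad\|\xi^{j+1}\|_\infty\leq\tfrac12\|\xi^j\|_\infty,\qquad\xi^j\leq Tz_j+\xi^{j+1}.$$
Summing over $j\geq0$ shows that $z:=\sum_jz_j$ has the required properties. $\h$

\medskip
We also need three classical results. Here ``contains'' means ``has a subspace isomorphic to''.
\begin{itemize}
\item (Rosenthal; see~\cite[Chapter~XI]{diestel}.) If a Banach space does not contain $\ell_1$, then every bounded sequence in it has a weakly Cauchy subsequence.
\item (Hagler and Johnson~\cite{hj}; see~\cite[Chapter~XII]{diestel}.) If $X^*$ contains $\ell_1$ and no weak$^*$ null sequence in $X^*$ is equivalent to the unit vector basis of $\ell_1$, then $X$ contains $\ell_1$.
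\item (Pe{\l}czy\'nski~\cite{pel}.) If $X$ contains $\ell_1$, then $X^*$ contains $L_1[0,1]$, and hence $\ell_2$.
\end{itemize}

\begin{Theorem}\label{existence}
Every infinite-dimensional Banach space contains a thin cone. In particular, it contains a bounded closed convex set with empty interior and nonempty quasi-interior.
\end{Theorem}
{\bf Proof.} It suffices to find nonzero functionals $g_n\in X^*$ for which the set
$$G:=\{x\in X\mid\la g_n,x\ra\leq0\ \mbox{ for all large }n\}$$
is dense. Indeed, $G\subset D(g_n/\|g_n\|,1/n)$, and the second assertion then follows from Lemma~\ref{basic}(a).

{\em Case 1: some weak$^*$ null sequence in $X^*$ is not weakly null.} Take any $(g_n)$ satisfying~\eqref{plus}. Given $x\in X$ and $\epsilon>0$, choose $m$ with $|\la g_n,x\ra|\leq\epsilon$ for $n\geq m$. Apply Lemma~\ref{domination} with $\xi_n:=\la g_n,x\ra$ for $n\geq m$ and $\xi_n:=0$ for $n<m$. We get $z$ with $\|z\|\leq2\epsilon$ and $x-z\in G$. So $G$ is dense.

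{\em Case 2: every weak$^*$ null sequence in $X^*$ is weakly null.} Such spaces, called Grothendieck spaces, are known to have separable quotients, and we recall the argument. First, $X^*$ has an infinite-dimensional reflexive subspace. Indeed, if $X^*$ does not contain $\ell_1$, then every bounded sequence in $X^*$ has a weakly Cauchy subsequence. This subsequence converges weak$^*$, hence weakly, so $X^*$ itself is reflexive. Suppose instead that $X^*$ contains $\ell_1$. The unit vector basis of $\ell_1$ is not weakly null, so the Hagler--Johnson theorem shows that $X$ contains $\ell_1$. Then $X^*$ contains $\ell_2$.

Choose a basic sequence $(g_n)$ in this reflexive subspace, and let $R$ be its closed linear span. The adjoint of the evaluation map $\pi\colon X\to R^*$ is the isometric inclusion of $R^{**}=R$ into $X^*$, so $\pi$ is onto and open. The coordinate functionals of $(g_n)$ separate the points of $R$, so by reflexivity they span a dense subspace of $R^*$. The preimage of this subspace under $\pi$ is dense in $X$ and is contained in $G$. $\h$

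\begin{Remark}\label{sqp}{\rm
The lack of symmetry in Theorem~\ref{existence} is essential. A closed convex set $C=-C$ with $0\in\qi(C)$ and $\inte(C)=\emptyset$ exists precisely when $X$ has a dense subspace that is not barrelled. By a theorem of Saxon and Wilansky~\cite{sw}, this happens if and only if $X$ has an infinite-dimensional separable quotient. So by~\cite{openai} the symmetric version of the theorem is consistently false. No proof in this paper relies on~\cite{openai} or~\cite{sw}.}
\end{Remark}

\section{Closed Convex Sets and Generalized Polyhedral Convex Sets with the Separation Property}\label{Sect_3}

\begin{Definition}
Let $\Omega$ be a nonempty closed convex subset of $X$.
\begin{enumerate}
\item $\Omega$ has the {\bf\em separation property} if it can be separated from every nonempty closed convex set disjoint from it.
\item $\Omega$ is {\bf\em compactly epi-Lipschitzian} (CEL) if $\inte(\Omega+Z)\neq\emptyset$ for some compact set $Z\subset X$.
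\end{enumerate}
\end{Definition}

Borwein, Lucet, and Mordukhovich~\cite{blm} proved that $\Omega$ is CEL if and only if its affine hull $\aff(\Omega)$ is closed and of finite codimension and $\Omega$ has nonempty interior relative to $\aff(\Omega)$. By Lemma~\ref{basic}(a,b), translates of thin sets are thin, and a CEL set is never thin.

\begin{Theorem}\label{criterion}
For a nonempty closed convex subset $\Omega$ of a Banach space $X$, the following are equivalent:
\begin{enumerate}
\item There is a nonempty closed convex set $\Theta$ that is disjoint from $\Omega$ and cannot be separated from it.
\item There is a closed convex set $\Omega_0\subset\Omega$ such that $\Omega_0$ is not weakly compact and $\Omega-\Omega_0$ is thin.
\end{enumerate}
If {\rm(b)} holds, then $\Theta$ can be chosen with $\qi(\Theta)\neq\emptyset$. In addition, it can be chosen bounded if $\Omega_0$ is bounded, and such that $\Omega-\Theta$ is dense in $X$ if $\Omega_0$ is unbounded.
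\end{Theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): The set $\Omega-\Theta$ is thin by Lemma~\ref{difference}. Its closure contains $0$, since otherwise the two sets could be separated. Choose $a_k\in\Omega$ and $b_k\in\Theta$ with $a_k-b_k\to0$. The closed convex hull $Z$ of the sequence $(a_k-b_k)$ is compact, so $\Omega_0:=\Omega\cap(\Theta+Z)$ is a closed convex set containing every $a_k$. A weak cluster point of $(a_k)$ would also be one of $(b_k)$ and would lie in $\Omega\cap\Theta$. Hence $\Omega_0$ is not weakly compact. Finally, $\Omega-\Omega_0\subset(\Omega-\Theta)-Z$, which is thin by Lemma~\ref{basic}(b).

(b)$\Longrightarrow$(a): By Lemma~\ref{basic}(c), there is a thin cone $D$ whose gauge satisfies $p(a-b)\leq1+\|a\|+\|b\|$ for $a\in\Omega$ and $b\in\Omega_0$. Define $C$ by~\eqref{C} and fix $w\in X\setminus D$. We use the following observation:
\begin{equation}\label{obs}
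\begin{array}{l}
\mbox{if }\ b_i+s_iw-t_ic_i\to a\in\Omega,\ \mbox{ where }b_i\in\Omega_0,\ c_i\in C,\ t_i\geq0,\ s_i\to s\geq0,\\
\mbox{and the sequences $(b_i)$ and $(t_i)$ are bounded, then }s=0.
\end{array}
\end{equation}
Indeed, $a-b_i+t_ic_i\to sw$, so $p(sw)\leq\liminf_i(1+\|a\|+\|b_i\|+t_i)<\infty$, whereas $p(w)=\infty$.

Suppose first that $\Omega_0$ is unbounded. Choose $f\in X^*$ with $\|f\|=1$ and $\sigma_{\Omega_0}(f)=\infty$. Let $\Theta$ be the closure of the convex set
$$\{b+w-tc\mid b\in\Omega_0,\ c\in C,\ 0\leq2t\leq\la f,b\ra\}.$$
Assume that points $b_i+w-t_ic_i$ of this set converge to a point of $\Omega$. Since $t_i\leq\la f,b_i-t_ic_i\ra$, the sequence $(t_i)$ is bounded, and then so is $(b_i)$. This contradicts~\eqref{obs} with $s=1$. Thus $\Omega\cap\Theta=\emptyset$. Every $t\geq0$ is admissible for some $b\in\Omega_0\subset\Omega$, so $\Omega-\Theta\supset tC-w$. Therefore $\Omega-\Theta$ contains the dense set $D-w$.

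Now suppose that $\Omega_0$ is bounded. As it is not weakly compact, \v Smulian's theorem~\cite[Theorem~V.6.2]{ds} provides nonempty closed convex sets $\Omega_0\supset\Omega_1\supset\Omega_2\supset\cdots$ with empty intersection. The function
$$\varphi(x):=\sum_{k\geq1}2^{-k}\,{\rm dist}(x,\Omega_k)$$
is convex, continuous, and positive on $X$. It is at most $2^{-m}\,{\rm diam}(\Omega_0)$ on $\Omega_m$, so $\inf_{\Omega_0}\varphi=0$. Let $\Theta$ be the closure of the bounded set
$$\{b+sw-\sqrt s\,c\mid b\in\Omega_0,\ c\in C,\ \varphi(b)\leq s\leq1\}.$$
This set is convex because the square root is concave and $0\in C$. Assume that its points $b_i+s_iw-\sqrt{s_i}\,c_i$ converge to $a\in\Omega$. We may assume that $(s_i)$ converges, and its limit is $0$ by~\eqref{obs}. Then $b_i\to a$ and $\varphi(a)=\lim_i\varphi(b_i)=0$, which is impossible. Thus $\Omega\cap\Theta=\emptyset$. Every $s\in(0,1]$ is admissible for some $b\in\Omega_0$, so $\cone(\Omega-\Theta)\supset C-\sqrt s\,w$. Letting $s\to0$, we see that the closure of this cone contains $C$ and hence equals $X$. So the two sets cannot be separated.

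In both cases $\Theta$ contains a set $b+w-C$, and therefore $b+w\in\qi(\Theta)$. $\h$

\medskip
Condition (b) fails if $\Omega$ is weakly compact. It also fails if $\Omega$ is not thin, since $\Omega-\Omega_0$ contains a translate of $\Omega$. This recovers the known fact that weakly compact convex sets and CEL sets have the separation property. Theorem~\ref{existence} gives a converse in every Banach space.

\begin{Theorem}\label{hull}
Let $\Omega$ be a nonempty closed convex set whose affine hull is not closed or has infinite codimension. Then $\Omega-\Omega$ is thin. Consequently, $\Omega$ has the separation property if and only if it is weakly compact.
\end{Theorem}
{\bf Proof.} We may assume that $0\in\Omega$. Put $Y:=\aff(\Omega)=\cone(\Omega-\Omega)$. If $X/\overline Y$ is infinite-dimensional, it contains a thin cone by Theorem~\ref{existence}. The quotient map is open and its adjoint is an isometry, so the preimage of that cone is a thin cone in $X$. It contains $Y$.

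Otherwise $Y\neq\overline Y$, and $X=\overline Y\oplus F$ with $F$ finite-dimensional. The set $\Omega+F$ is closed and convex. Moreover, $\cone((\Omega+F)-\Omega)=Y+F$ is dense and different from $X$. By Lemma~\ref{difference}, the set $(\Omega+F)-\Omega$ is thin, and so is its subset $\Omega-\Omega$.

The last assertion follows from Theorem~\ref{criterion} with $\Omega_0=\Omega$. $\h$

\begin{Corollary}\label{symmetric}
A nonempty centrally symmetric closed convex subset of a Banach space has the separation property if and only if it is weakly compact or CEL.
\end{Corollary}
{\bf Proof.} Only necessity needs proof, and we may assume that $\Omega=-\Omega$. If $\Omega$ has the separation property and is not weakly compact, then $\aff(\Omega)=\bigcup_nn\Omega$ is closed and of finite codimension by Theorem~\ref{hull}. By Baire's theorem, $\Omega$ has an interior point relative to this subspace. $\h$

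\medskip
Recall that a PCS is a set defined by finitely many continuous linear inequalities, and a GPCS is the intersection of a PCS with a closed affine subspace. A {\em polytope} is the convex hull of a finite set.

\begin{Corollary}\label{gpcs}
A nonempty GPCS $Q$ in a Banach space $X$ has the separation property if and only if it is a PCS or a polytope. In every other case there is a closed convex set $\Theta$ such that
$$\qri(\Theta)\neq\emptyset,\qquad Q\cap\Theta=\emptyset,\qquad\overline{Q-\Theta}=X.$$
\end{Corollary}
{\bf Proof.} Polytopes are compact. A nonempty PCS contains a translate of a closed subspace of finite codimension, so it is CEL.

Suppose that $Q=\{x\in M\mid\la x_i^*,x\ra\leq\alpha_i,\ i=1,\ldots,m\}$, with $M$ a closed affine subspace, is neither a PCS nor a polytope. Then $M$ has infinite codimension by~\cite[Proposition~2.2]{lnty}. The set $Q$ contains a translate of the subspace $(M-M)\cap\bigcap_i\ker x_i^*$. If $Q$ were bounded, this subspace would be $\{0\}$, so $M$ would be finite-dimensional and $Q$ would be a polytope. Hence $Q$ is unbounded. Now apply Theorem~\ref{hull}, and then Theorem~\ref{criterion} with $\Omega_0=\Omega=Q$. $\h$

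\medskip
We can now give the characterizations of spaces announced in the introduction. For separable spaces, the nontrivial implication in (b) is due to Klee~\cite{klee}.

\begin{Theorem}\label{spaces}
Let $X$ be an arbitrary real Banach space.
\begin{enumerate}
\item $X$ is finite-dimensional if and only if any two disjoint nonempty closed convex subsets of $X$ can be separated. This is also equivalent to the existence of a closed supporting hyperplane at every boundary point of every closed convex subset of $X$.
\item $X$ is reflexive if and only if any two disjoint nonempty bounded closed convex subsets of $X$ can be separated.
\end{enumerate}
\end{Theorem}
{\bf Proof.} (a) Both properties are classical in finite dimensions. If $X$ is infinite-dimensional, then every line fails the separation property by Corollary~\ref{gpcs}. Moreover, a quasi-interior point of the set in Theorem~\ref{existence} is a boundary point with no closed supporting hyperplane.

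(b) In a reflexive space, bounded closed convex sets are weakly compact. Suppose that $X$ is not reflexive. It suffices to find a nonreflexive closed subspace $Y$ of infinite codimension, because Theorems~\ref{hull} and~\ref{criterion} then apply with $\Omega_0=\Omega=Y\cap\B$.

We recall a standard construction of $Y$. Take a bounded sequence $(x_k)$ with no weakly convergent subsequence, and let $x^{**}\in X^{**}$ be a weak$^*$ cluster point of it. We choose indices $k_j$, points $y_j\in X$, and linearly independent functionals $f_j\in\ker x^{**}$ by induction. At step $j$, the origin is a cluster point of the vectors $(\la f_i,x_k\ra)_{i<j}$ as $k\to\infty$. So there are an index $k_j$, larger than the previous ones, and $y_j\in\bigcap_{i<j}\ker f_i$ with $\|y_j-x_{k_j}\|\leq1/j$. Since $X^*$ is infinite-dimensional, we can then choose $f_j\in\ker x^{**}$ vanishing at $y_1,\ldots,y_j$ and lying outside the span of $f_1,\ldots,f_{j-1}$. The subspace $Y:=\bigcap_j\ker f_j$ has infinite codimension. It contains the bounded sequence $(y_j)$, which has no weakly convergent subsequence. $\h$

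\section{The Separation Property in Weakly Compactly Generated Spaces}\label{Sect_4}

The space $X$ is {\em weakly compactly generated} (WCG) if some weakly compact convex set $W=-W$ spans a dense subspace. Separable spaces and reflexive spaces are WCG. We use two standard facts about a weak$^*$ compact subset of the dual of a WCG space: it is weak$^*$ sequentially compact, and the weak$^*$ closure of any of its subsets consists of limits of sequences from that subset; see~\cite[Chapter~13]{fabian}. The passage from nets to sequences in the next proof follows the comparison of normal compactness properties in~\cite{fm}.

\begin{Lemma}\label{wcg}
In a WCG space, every nonempty closed convex set $\Omega$ that is not CEL is thin.
\end{Lemma}
{\bf Proof.} We may assume that $0\in\Omega$, so that $\sigma_\Omega\geq0$. Let $F\subset X$ be a nonempty finite set and let $\epsilon>0$. The closed convex set $\Omega+{\rm conv}(F\cup-F)$ has empty interior, so it omits a point of $\epsilon\B$. Separation gives $h\in X^*$ with $\|h\|=1$ and
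$$\sigma_\Omega(h)+\max_{x\in F}|\la h,x\ra|\leq\epsilon.$$
Thus $(0,0)$ lies in the weak$^*$ closure of the bounded set $\{(h,t)\mid\|h\|=1,\ \sigma_\Omega(h)\leq t\leq1\}$ in the dual of the WCG space $X\times\R$. Hence there is a weak$^*$ null sequence $(h_n)$ with $\|h_n\|=1$ and $\sigma_\Omega(h_n)\to0$.

Put $Y:=\bigcap_n\ker h_n$. The image of $W$ in $X/Y$ is weakly compact, and countably many functionals separate its points. It is therefore weakly metrizable and weakly separable, so $X/Y$ is separable. Choose a compact set $Z\subset X$ such that $Y+{\rm span}(Z)$ is dense, and let
$$\delta_n:=1/n+\sigma_\Omega(h_n)+\max_{z\in Z}|\la h_n,z\ra|.$$
Then $\delta_n\to0$, and $D(h_n,\delta_n)$ contains both $\Omega$ and $Y+{\rm span}(Z)$. $\h$

\medskip
The reflexive case of the following theorem extends the result of~\cite{et} beyond Hilbert spaces.

\begin{Theorem}\label{reflexive}
Let $\Omega$ be an unbounded closed convex subset of $X$. Suppose that $X$ is reflexive, or that $X$ is WCG and $\Omega$ contains a ray. Then $\Omega$ has the separation property if and only if it is CEL. If it is not CEL, there is a closed convex set $\Theta$ disjoint from $\Omega$ such that $\Omega-\Theta$ is dense.
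\end{Theorem}
{\bf Proof.} Suppose that $\Omega$ is not CEL and, without loss of generality, that $0\in\Omega$. By Lemma~\ref{wcg}, $\Omega$ lies in a thin cone $D=D(h_n,\delta_n)$. By Theorem~\ref{criterion}, it suffices to find an unbounded closed convex set $\Omega_0\subset\Omega$ with $\Omega-\Omega_0$ thin.

If $\Omega$ contains a ray $\Omega_0=\{a+tu\mid t\geq0\}$, take a thin cone containing $D+\{0,-a,-u\}$, using Lemma~\ref{basic}(b). This cone contains $\Omega$, $-a$, and $-u$, and hence $\Omega-\Omega_0$.

Suppose that $X$ is reflexive and $\Omega$ contains no ray. Choose $a_k\in\Omega$ such that $\|a_k\|\to\infty$ and $u_k:=a_k/\|a_k\|$ converges weakly to some $u$. For each $t\geq0$ we have $tu_k\in\Omega$ for all large $k$, so $tu\in\Omega$. Hence $u=0$.

We choose indices $n_1<n_2<\cdots$ and points $b_j\in\Omega$ by induction. At step $j$, since $(h_n)$ is weak$^*$ null, we can choose $n_j$ with $|\la h_{n_j},b_l\ra|\leq1/j$ for all $l<j$. Since $(u_k)$ is weakly null, we can then choose $k$ so large that $b_j:=ju_k$ lies in $\Omega$ and $|\la h_{n_i},b_j\ra|\leq1/i$ for all $i\leq j$. The closed convex set
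$$\Omega_0:=\{x\in\Omega\mid|\la h_{n_i},x\ra|\leq1/i\ \mbox{ for all }i\}$$
contains every $b_j$, so it is unbounded. The thin cone $D(h_{n_i},\delta_{n_i}+1/i)$ contains $\Omega$ and $-\Omega_0$, and hence $\Omega-\Omega_0$. $\h$

\medskip
Our last theorem shows that, among WCG spaces, the Ernst--Th\'era characterization holds only in the reflexive ones. It also shows that symmetry cannot be dropped from Corollary~\ref{symmetric}, and that the thinness of $\Omega-\Omega_0$ in Theorem~\ref{criterion} cannot be replaced by that of $\Omega$.

\begin{Theorem}\label{nonreflexive}
Every nonreflexive WCG space contains an unbounded closed convex set that has the separation property and is thin, hence not CEL.
\end{Theorem}
{\bf Proof.} {\em Step 1: construction.} The dual unit ball is weak$^*$ sequentially compact but not weakly sequentially compact. So some weak$^*$ convergent sequence is not weakly convergent, and there is a sequence $(g_n)$ satisfying~\eqref{plus}. Put
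$$K:=\{x\in X\mid\la g_n,x\ra\geq0\ \mbox{ for all }n\}.$$
This cone is thin by Case~1 of the proof of Theorem~\ref{existence}, applied to $(-g_n)$.

With $W$ as above, define the seminorms $q_n(x):=\inf\{\|x-y\|+t/n\mid t\geq0,\ y\in tW\}$. They have the following properties:
\begin{itemize}
\item[(i)] $\|x\|\geq q_1(x)\geq q_2(x)\geq\cdots$ and $q_n(x)\to0$ for each $x\in X$.
\item[(ii)] A bounded closed convex set on which $q_n\to0$ uniformly is weakly compact.
\end{itemize}
Property (i) holds because $W$ spans a dense subspace. For (ii), note that $q_n(x)<\epsilon$ implies $x\in n\epsilon W+\epsilon\B$. By Grothendieck's lemma~\cite[Chapter~XIII]{diestel}, a weakly closed set that lies within distance $\epsilon$ of a weakly compact set for every $\epsilon>0$ is weakly compact.

The function $\psi(t):=t^2/(4+4t)$ is convex and increasing on $[0,\infty)$, and $0<\psi(t)\leq\min\{t^2,t/4\}$ for $t>0$. Define
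\begin{equation}\label{Omega}
\Omega:=\Big\{x\in X\;\Big|\;\la g_n,x\ra\geq\psi(q_n(x))\ \mbox{ and }\ \la g_n,x\ra\geq\tfrac14\|x\|-n\ \mbox{ for all }n\geq1\Big\}.
\end{equation}
This set is closed and convex, and $0\in\Omega\subset K$. In particular, it is thin.

{\em Step 2: a correction procedure.} We claim that for every $x\in X$ and $\theta\in(0,1/4]$ there is $y\in X$ such that
\begin{equation}\label{correction}
\|y-x\|\leq4\theta\|x\|\ \mbox{ and }\ \la g_n,y\ra\geq\la g_n,x\ra+\theta q_n(y)\ \mbox{ for all }n.
\end{equation}
Put $z_0:=x$. By (i) and Lemma~\ref{domination}, we can successively choose $z_{j+1}$ with $\|z_{j+1}\|\leq2\theta\|z_j\|$ and $\la g_n,z_{j+1}\ra\geq\theta q_n(z_j)$ for all $n$. Then $y:=\sum_{j\geq0}z_j$ satisfies~\eqref{correction}, since $2\theta/(1-2\theta)\leq4\theta$ and $\sum_jq_n(z_j)\geq q_n(y)$. Note that $\|y\|\leq2\|x\|$.

This implies that $\Omega$ is unbounded. Indeed, for each $k\geq1$, Lemma~\ref{domination} gives $x\in K$ with $\|x\|\leq2k$ and $\la g_n,x\ra\geq k$ for $n\leq k$. Take $y$ as in~\eqref{correction} with $\theta=1/4$. For all $n$ we have $\la g_n,y\ra\geq q_n(y)/4\geq\psi(q_n(y))$ and $\la g_n,y\ra\geq k-n\geq\frac14\|y\|-n$. So $y\in\Omega$, while $\la g_1,y\ra\geq k$.

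Next, let $x\in K\cap\B$ and $\theta\in(0,1/4]$, and take $y$ as in~\eqref{correction}. The point $v:=\theta y/2$ satisfies $\|v\|\leq\theta$ and $\la g_n,v\ra\geq\theta q_n(v)\geq q_n(v)^2$ for all $n$. Hence $v\in\Omega\cap\B$. It follows that
\begin{equation}\label{support}
\sigma_{K\cap\B}(h)\leq4\theta+\frac2\theta\,\sigma_{\Omega\cap\B}(h)\ \mbox{ whenever }\|h\|=1\mbox{ and }0<\theta\leq1/4.
\end{equation}

{\em Step 3: subsets that are not weakly compact.} Let $\Omega_0\subset\Omega$ be closed, convex, and not weakly compact. We claim that there are $\eta>0$ and a bounded sequence $(b_k)$ in $\Omega_0$ such that
\begin{equation}\label{escape}
\liminf_{k\to\infty}\la g_n,b_k\ra\geq\eta\ \mbox{ for every }n.
\end{equation}
If $\Omega_0$ is bounded, then (i) and (ii) give $\epsilon>0$ and points $b_k\in\Omega_0$ with $q_k(b_k)\geq\epsilon$. For $n\leq k$ we get $\la g_n,b_k\ra\geq\psi(q_n(b_k))\geq\psi(\epsilon)$, as required. If $\Omega_0$ is unbounded, choose $a,a_k\in\Omega_0$ with $1\leq\|a_k\|\to\infty$ and put $b_k:=a+(a_k-a)/\|a_k\|\in\Omega_0$. This sequence is bounded, and~\eqref{Omega} gives $\la g_n,b_k\ra\geq\frac14-n/\|a_k\|$.

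{\em Step 4: the separation property.} By Theorem~\ref{criterion}, it remains to show that $\Omega-\Omega_0$ is not thin for any $\Omega_0$ as in Step~3. Assume that it is thin. By Lemma~\ref{basic}(a,c), there are a weak$^*$ null sequence $(h_j)$ of norm-one functionals and positive numbers $\delta_j\to0$ such that
$$\la h_j,a-b\ra\leq\delta_j(1+\|a\|+\|b\|)\ \mbox{ for all }a\in\Omega,\ b\in\Omega_0.$$
Fixing $b$ shows that $\sigma_{\Omega\cap\B}(h_j)\to0$. Since $\theta$ in~\eqref{support} is arbitrary, $\epsilon_j:=\sigma_{K\cap\B}(h_j)\to0$. Taking $a=0$ gives $\la h_j,-b_k\ra\leq\delta_j(1+\rho)$ for all $k$, where $\rho:=\sup_k\|b_k\|$.

Put $\mu:=2\sup_n\|g_n\|/\eta$ and fix $x\in\B$. Let $\xi_n^k:=\max\{0,-\la g_n,x+\mu b_k\ra\}$. Since $b_k\in K$, we have $\xi^k_n\leq|\la g_n,x\ra|$, and this bound tends to $0$ as $n\to\infty$. By~\eqref{escape}, for each fixed $n$ we have $\xi_n^k=0$ for all large $k$. Thus $\xi^k\to0$ in $c_0$. Lemma~\ref{domination} provides $z_k\to0$ in $X$ such that $x+\mu b_k+z_k\in K$. Consequently,
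\begin{align*}
\la h_j,x\ra&=\la h_j,x+\mu b_k+z_k\ra+\mu\la h_j,-b_k\ra-\la h_j,z_k\ra\\
&\leq\epsilon_j(1+\mu\rho+\|z_k\|)+\mu\delta_j(1+\rho)+\|z_k\|.
\end{align*}
Let $k\to\infty$ and then take the supremum over $x\in\B$. We obtain
$$1=\|h_j\|\leq\epsilon_j(1+\mu\rho)+\mu\delta_j(1+\rho),$$
which is false for large $j$. $\h$

\begin{Example}{\rm
In $X=c_0$, the coordinate functionals satisfy~\eqref{plus}, and the seminorms $q_n(x):=\sup_{i\geq n}|x_i|$ satisfy (i) and (ii). The preceding proof uses nothing else about them. Hence the unbounded closed convex set
$$\Omega=\Big\{x\in c_0\;\Big|\;x_n\geq\frac{q_n(x)^2}{4+4q_n(x)}\ \mbox{ and }\ x_n\geq\frac{\|x\|_\infty}4-n\ \mbox{ for all }n\geq1\Big\}$$
can be separated from every nonempty closed convex set disjoint from it. By Theorem~\ref{hull}, its affine hull is closed and of finite codimension. Since $\Omega$ is not CEL, it has no relative interior point. By contrast, the positive cone of $c_0$, which contains $\Omega$, fails the separation property by Theorem~\ref{reflexive}.}
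\end{Example}

\end{document}
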